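\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theo}{\sc Theorem}
\newtheorem{lemm}{\sc Lemma}
\numberwithin{equation}{section}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{A direct proof of asymptotic normality for SIMEX in the single-index measurement error model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Yang, Tong and Li on the asymptotic normality of the simulation-extrapolation (SIMEX) estimator of the index parameter. Given the covariates, the estimating function is a quadratic polynomial in the regression errors. Transposing the smoother matrix yields the influence function and the Jacobian together. The remainders are bounded by the Cauchy--Schwarz inequality and one maximal inequality. The proof needs no uniform convergence rate for the estimated link function or its derivative, no trimming, and only two moments of the errors.
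\end{abstract}

\noindent{\footnotesize{\it AMS Subject Classifications}: primary 62G20; secondary 62G05, 62G08}

\section{Introduction}

A single-index model lets a response depend nonparametrically on many covariates while requiring only univariate smoothing. With additive measurement error it reads
\begin{equation}\label{model}
Y=g(\beta^TX)+\varepsilon,\qquad W=X+U.
\end{equation}
Here $g$ is unknown, $E(\varepsilon|X)=0$, and the unit vector $\beta\in\mathbb R^p$ is identifiable up to sign. The error $U\sim N(0,\Sigma_u)$ is independent of $(X,Y)$, and $\Sigma_u$ is known and may be singular. The data are $n$ independent copies of $(Y,W)$.

Cook and Stefanski (1994) introduced SIMEX, and Carroll et al.\ (1996) derived its limit law from linear expansions of the estimators at the individual noise levels. Apanasovich, Carroll and Maity (2009) developed a semiparametric theory. Yang, Tong and Li (2016), henceforth YTL, constructed a SIMEX estimator of $\beta$ in (\ref{model}). Their main result, Theorem 1, is its asymptotic normality. Lin et al.\ (2022) treated a partially linear extension.

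The difficulty lies in the linear expansion. YTL deduce uniform rates for the estimates of the link function and its derivative from Mack and Silverman (1982), and then refer to the method of Chang, Xue and Zhu (2010). Wang et al.\ (2010) studied the same type of estimating equation in detail, for bounded error-free covariates with an index density bounded below and a Lipschitz function $E(X|\beta^TX=t)$. Cui, H\"ardle and Zhu (2011) studied a centred version. In (\ref{model}) the observed index generally has Gaussian tails. A complete proof along these lines must therefore also deal with nearly empty smoothing windows, where the uniform rates fail.

We prove the expansion directly, with three simplifications. First, a single mean-square property of the transposed smoother matrix gives both leading terms. Second, a single maximal inequality gives uniformity in the index parameter, so that mean-square bounds replace the uniform rates and the errors need not be truncated. Third, a sparse window holds $O(1)$ points on average, so the tails can be bounded in absolute value.

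Several ingredients are borrowed. Working with a smoother matrix and its transpose follows Speckman (1988). The reduction to continuous functions in Lemma \ref{MS} is the device of Stone (1977), and the integration by parts there is that of Nadaraya (1965). Lemma \ref{MAX} is a second-order version of a familiar bound for Lipschitz processes (cf.\ Jain and Marcus, 1975), proved by the standard Sobolev embedding argument. The extrapolation step is handled as in Carroll et al.\ (1996) and YTL.

Section 2 describes the estimator and states the theorem, Section 3 comments on its scope, and the Appendix contains the proof.

\section{Main Results}

\subsection{Methodology}

Fix an integer $B\ge1$ and a finite grid $\Lambda\subset[0,\infty)$ with at least three points. The estimator of YTL is computed as follows.

\medskip\noindent\textbf{(I) Simulation step}

Draw independent $N(0,I_p)$ vectors $U_{ib}$ and put $W_{ib}(\lambda)=W_i+(\lambda\Sigma_u)^{1/2}U_{ib}$ for $b\le B$ and $\lambda\in\Lambda$.

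\medskip\noindent\textbf{(II) Estimation step}

For a trial vector $\alpha\in\mathbb R^p$ let $t_i=\alpha^TW_{ib}(\lambda)$. For a kernel $K$ and a bandwidth $k$ put
\[
x_{ij}=\frac{t_j-t_i}{k},\qquad \kappa_{il}=\sum_{j=1}^nK(x_{ij})x_{ij}^l,\qquad \Delta_i=\kappa_{i0}\kappa_{i2}-\kappa_{i1}^2 .
\]
The line fitted at $t_i$ by least squares with weights $K(x_{ij})$ has level and slope weights
\begin{equation}\label{weights}
S_{ij}=\frac{K(x_{ij})(\kappa_{i2}-x_{ij}\kappa_{i1})}{\Delta_i},\qquad
\widetilde S_{ij}=\frac{K(x_{ij})(x_{ij}\kappa_{i0}-\kappa_{i1})}{k\Delta_i}.
\end{equation}
One takes $k=h$ in $S$ and $k=h_1$ in $\widetilde S$. The residual and the estimated derivative are $\hat e_i=Y_i-\sum_jS_{ij}Y_j$ and $\hat g_i'=\sum_j\widetilde S_{ij}Y_j$.

A unit vector $\alpha$ with $\alpha_r>0$ is determined by the vector $\alpha^{(r)}$ of its other coordinates. Let $J_{\alpha^{(r)}}=\partial\alpha/\partial\alpha^{(r)T}$. The unit vector $\hat\beta_b(\lambda)$ is a root of
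\begin{equation}\label{EE}
Q_{nb}(\alpha^{(r)},\lambda)=\frac1n\sum_{i=1}^n\hat e_i\,\hat g_i'\,J_{\alpha^{(r)}}^TW_{ib}(\lambda),
\end{equation}
and $\hat\beta(\lambda)=B^{-1}\sum_b\hat\beta_b(\lambda)$.

\medskip\noindent\textbf{(III) Extrapolation step}

Fit a vector $\mathcal G(\lambda,\Gamma)$ of quadratics in $\lambda$, with coefficients $\Gamma$, to $\{\hat\beta(\lambda):\lambda\in\Lambda\}$ by least squares. Set $\hat\beta_{\rm SIMEX}=\mathcal G(-1,\hat\Gamma)$.

\medskip
\emph{Remark 1.} An isolated index value has $\Delta_i=0$, so (\ref{weights}) needs a convention, which YTL do not specify. We cover two.
\begin{itemize}
\item[(a)] If $K(0)>0$, as for all the usual kernels, set $\hat e_i$ or $\hat g_i'$ to zero when its denominator vanishes, and change nothing else.
\item[(b)] For any kernel, replace $\Delta_i$ by $\max(\Delta_i,\tau)$, where $\tau>0$ is an arbitrarily small constant. Fan (1993) and Seifert and Gasser (1996) use similar safeguards.
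\end{itemize}

\subsection{Asymptotic properties}

The target $\beta(\lambda)$ is the true index of the single-index model at noise level $\lambda$. That is, it is a unit vector, with positive $r$th coordinate, such that
\begin{equation}\label{level}
E\{Y_i|W_{ib}(\lambda)\}=g\big(\lambda;\beta^T(\lambda)W_{ib}(\lambda)\big).
\end{equation}
Write $T_{ib}(\lambda)=\beta^T(\lambda)W_{ib}(\lambda)$, $J_\lambda=J_{\beta^{(r)}(\lambda)}$ and
\begin{align*}
e_{ib}(\lambda)&=Y_i-g(\lambda;T_{ib}(\lambda)),\\
\zeta_{ib}(\lambda)&=g'(\lambda;T_{ib}(\lambda))\big[W_{ib}(\lambda)-E\{W_{ib}(\lambda)|T_{ib}(\lambda)\}\big].
\end{align*}
The conditions are numbered as in YTL.
\begin{enumerate}
\item[(C1)] $X$ has bounded support. The density of $\beta^TX$ is Lipschitz and bounded away from zero on its support, an interval $\mathcal T$.
\item[(C2)] $g\in C^2(\mathcal T)$.
\item[(C3)] $K$ is a symmetric Lipschitz probability density with bounded support.
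\item[(C4)] $\sup_xE(\varepsilon^2|X=x)<\infty$.
\item[(C5)] $nh^2/\log^2n\to\infty$, $nh^4\log n\to0$, $nhh_1^3/\log^2n\to\infty$ and $nh_1^5=O(1)$.
\item[(C6)] $\mathcal A_\lambda=J_\lambda^TE\{\zeta_{ib}(\lambda)\zeta_{ib}^T(\lambda)\}J_\lambda$ is positive definite for each $\lambda\in\Lambda$.
\item[(C7)] For some $\Gamma$ we have $\mathcal G(\lambda,\Gamma)=\beta(\lambda)$ on $\Lambda$ and $\mathcal G(-1,\Gamma)=\beta$.
\end{enumerate}

\emph{Remark 2.} YTL assume the model (\ref{level}) at the start of their proof. They write it with conditioning on the index alone. Read literally, that would hold for every unit vector and would not define $\beta(\lambda)$, so we give it its usual meaning. Their (C4) also asks for a fourth moment, which we do not need. Unless $\beta^T(\lambda)\Sigma_u\beta(\lambda)=0$ for some $\lambda$, we use (C1) and (C2) only through the boundedness of $X$ and $g(\beta^TX)$.

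\medskip
\emph{Remark 3.} YTL regard the root of (\ref{EE}) as unique and work in an $n^{-1/2}$-neighbourhood of the true index. We do not assume uniqueness. Call $\hat\beta_b(\lambda)$ a \emph{local root} if
\[
\hat\beta_b(\lambda)-\beta(\lambda)=O_p(n^{-1/2}),\qquad Q_{nb}(\hat\beta_b^{(r)}(\lambda),\lambda)=o_p(n^{-1/2}).
\]
The theorem covers every local root and includes their existence. In particular, under (b), a unique root of (\ref{EE}) is automatically local.

\medskip
Let $\hat\beta(\Lambda)$, $\beta(\Lambda)$ and $\mathcal G(\Lambda,\Gamma)$ denote vectors stacked over $\lambda\in\Lambda$, and let $\Psi_{iB}$ stack the vectors $B^{-1}\sum_be_{ib}(\lambda)J_\lambda^T\zeta_{ib}(\lambda)$. Put
\[
\mathcal J={\rm diag}(J_\lambda),\qquad \mathcal A_{11}={\rm diag}(\mathcal A_\lambda),\qquad
\Sigma=\mathcal J\mathcal A_{11}^{-1}{\rm cov}(\Psi_{iB})\mathcal A_{11}^{-1}\mathcal J^T,
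\]
\[
s^T=\frac{\partial\mathcal G(\Lambda,\Gamma)}{\partial\Gamma^T},\qquad D=ss^T,\qquad
\Sigma(\Gamma)=D^{-1}s\Sigma s^TD^{-1},\qquad \mathcal G_\Gamma=\frac{\partial\mathcal G}{\partial\Gamma^T}.
\]

\begin{theo}[YTL, Theorem 1]\label{AN}
Assume (C1)--(C7), and adopt either convention of Remark 1. For any choice of local roots,
\[
\sqrt n(\hat\beta_{\rm SIMEX}-\beta)\stackrel{\mathcal L}{\longrightarrow}
N\big\{0,\ \mathcal G_\Gamma(-1,\Gamma)\,\Sigma(\Gamma)\,\mathcal G_\Gamma(-1,\Gamma)^T\big\}.
\]
Local roots exist. Under (b) they can be chosen to be exact roots with probability tending to one.
\end{theo}

The idea of the proof is as follows. Apart from negligible terms, (\ref{EE}) is the inner product of a residual vector $y-Sy$ with the vector $w$ of covariates multiplied by the true slopes. Here $y$ is the regression error plus the change in the link caused by moving the index. This inner product equals that of $y$ with $w-S^Tw$, which is close to $\zeta$ in mean square. The two parts of $y$ then give $\Psi_{iB}$ and $\mathcal A_\lambda$.

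\section{Conclusion}

The limit law of the SIMEX index estimator follows from mean-square estimates for the smoother matrices, over the whole bandwidth range (C5) and with the Gaussian tails included. As in YTL, the result rests on the model (\ref{level}) and on an exact extrapolant, both of which are restrictive. We make no claim about global uniqueness of the root, and we have not considered the second theorem of YTL, on the link function.

\section*{Appendix}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

Until the last step, fix $\lambda$ and $b$ and drop them from $T_i,e_i,\zeta_i,J,\mathcal A$. Write
\[
Z_i=W_{ib}(\lambda),\qquad \theta=\beta(\lambda),\qquad G=g(\lambda;\cdot),\qquad g_i'=G'(T_i).
\]
Given $\mathbf Z=(Z_1,\dots,Z_n)$, the $e_i$ are independent and centred by (\ref{level}), and $E(e_i^2|\mathbf Z)\le E(Y_i^2|\mathbf Z)\le C$. The letters $c,C$ denote positive constants independent of $n$.

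Take $L=C_0\sqrt{\log n}$ with $C_0$ so large that $\max_i|Z_i|\le L$ with probability tending to one. Pathwise bounds are asserted on this event and for large $n$. Put $\delta=L/\sqrt n$. By (C5), $(h_1/h)^3=nhh_1^3/(nh^4)\to\infty$, and
\begin{equation}\label{rates}
\frac{L^2}{h}+\frac{L^2}{\sqrt{hh_1^3}}+\frac{L^2}{h_1^2}+nh^2L=o(\sqrt n),\qquad nh_1^2=O(h_1^{-3}).
\end{equation}
In particular $\delta=o(h)$ and $\delta=o(h_1^2)$.

Let $\alpha=\theta+u/\sqrt n$, where $u$ ranges over a fixed closed ball $\mathcal U\subset\mathbb R^p$ centred at $0$. Then $t_i$, $S$, $\widetilde S$, $\hat e_i$ and $\hat g'_i$ are functions of $u$. For a function $a$ on $\mathcal U$ put $\|a\|_\infty=\sup|a|$ and $\|a\|_*=\|a\|_\infty+\Lip(a)$. We have $\|aa'\|_*\le\|a\|_*\|a'\|_*$ and $\|t_i-T_i\|_*\le C\delta$.

\begin{lemm}\label{MAX}
Let $\nu$ range over the subsets of $\{1,\dots,n\}$ with one or two elements, and put $e_\nu=\prod_{i\in\nu}e_i$. For Lipschitz functions $a_\nu$ on $\mathcal U$ determined by $\mathbf Z$,
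\[
E\Big(\Big\|\sum_\nu a_\nu e_\nu\Big\|_\infty^2\,\Big|\,\mathbf Z\Big)\le C\sum_\nu\|a_\nu\|_*^2 .
\]
\end{lemm}

\textbf{Proof:} We may take the $a_\nu$ real valued. Let $q=p+2$. Morrey's inequality (Evans, 2010, Section 5.6.2) states that $\|F\|_\infty^q\le C\int_{\mathcal U}(|F|^q+|\nabla F|^q)$ for Lipschitz $F$. Bonami's (1970) inequality states that $E|\Pi|^q\le C(E\Pi^2)^{q/2}$ for every polynomial $\Pi$ of degree at most two in independent uniform signs $\sigma_i$.

Work conditionally on $\mathbf Z$. Let $\xi_i=e_i-e_i'$, where $e'$ is an independent copy of $e$. Since $E(\xi_\nu|e)=e_\nu$, Jensen's inequality lets us replace $e_i$ by $\xi_i$, and then, by symmetry, by $\sigma_i\xi_i$. Fix $\xi$ and put $F=\sum a_\nu\xi_\nu\sigma_\nu$. Apply Morrey's inequality, and then Bonami's inequality to $F(u)$ and its partial derivatives for almost every $u$. This gives
\[
E_\sigma\|F\|_\infty^2\le(E_\sigma\|F\|_\infty^q)^{2/q}\le C\sum\|a_\nu\|_*^2\,\xi_\nu^2 .
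\]
Finally, $E\xi_\nu^2\le C$. \qed

\begin{lemm}\label{DENS}
$G$ can be taken in $C^2(\mathbb R)$ with $G'$ and $G''$ bounded. There is a nonrandom interval $I\subset[-L,L]$, of length at least $c$ and containing all $T_i$, on which the density $f$ of $T_i$ is positive and continuous and satisfies $f(t')\le Cf(t)$ for $|t-t'|\le1/L$.
\end{lemm}

\textbf{Proof:} Let $\xi=\theta^TX$ and $\sigma^2=(1+\lambda)\theta^T\Sigma_u\theta$. If $\sigma>0$, then $f(t)=ce^{-t^2/2\sigma^2}F_0(t)$ and $G=F_1/F_0$, where
\[
F_l(t)=E\big[g(\beta^TX)^l\exp\{(t\xi-\xi^2/2)/\sigma^2\}\big].
\]
As $\xi$ and $g(\beta^TX)$ are bounded, $F_0$, $F_1$ and their first two derivatives are $O(F_0)$. Hence $G'$ and $G''$ are bounded and $|(\log f)'(t)|\le C(1+|t|)$. Take $I=[-L,L]$.

If $\sigma=0$, then $e=Y-G(\theta^TX)$, so $(e,X)$ is independent of the Gaussian vector $Z-X$. Thus $0=E\{e\exp({\rm i}z^TZ)\}=E\{e\exp({\rm i}z^TX)\}\,E\exp\{{\rm i}z^T(Z-X)\}$ for all $z$, whence $E(e|X)=0$. Identifiability gives $\theta=\pm\beta$. Take $I=\pm\mathcal T$, use (C1) and (C2), and extend $G$ beyond $I$. \qed

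\medskip
We now separate the regular windows from the sparse ones. Choose $a_0,\ell,R>0$ with $K\ge c$ on $\pm[a_0,a_0+10\ell]$ and $K=0$ outside $[-R,R]$. For $k\in\{h,h_1\}$, cut $I$ into $O(L/k)$ equal cells of length between $\ell k$ and $2\ell k$. The \emph{block} of a cell is the union of the cells within distance $(R+1)k$ of it. The \emph{$k$-block of $i$} is the block of the cell containing $T_i$. Since $\delta=o(k)$, it contains every $T_j$ with $K(x_{ij})\ne0$ for some $u$.

Let $N$ be the number of $T_j$ in a block, and let $m=EN$. Call the block \emph{regular} if each of its cells holds between half and twice its expected number of points and $m\ge m_0$, a constant fixed below. Call $i$ \emph{$k$-regular} if its $k$-block is regular. Call $i$ \emph{good} if this holds for both bandwidths, and \emph{bad} otherwise.

A block has boundedly many cells, each with expected count at least $cm$ by Lemma \ref{DENS}. By Chernoff's bound it is irregular with probability at most $Ce^{-cm}$. The Cauchy--Schwarz inequality now gives, for each fixed $q\ge1$,
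\begin{equation}\label{irr}
E\big(N^q1_{\rm irregular}\big)\le C(1+m)^qe^{-cm}\le C .
\end{equation}
In particular there are $O_p(L/h)$ bad indices.

Put $P_{ij}=1/m$ if the $h$-block of $i$ is regular, has expected count $m$ and contains $T_j$. Put $P_{ij}=0$ otherwise, and define $\widetilde P$ in the same way with $h_1$. A regular block has $N\le2m$, and a point lies in boundedly many blocks. So both matrices have bounded row and column sums, hence bounded operator norms, and
\begin{equation}\label{trace}
\sum_{i,j}P_{ij}^2\le2\tr P\le CL/h,\qquad \sum_{i,j}\widetilde P_{ij}^2\le2\tr\widetilde P\le CL/h_1 .
\end{equation}

\begin{lemm}\label{WT}
On regular rows the conventions of Remark 1 have no effect, and
\[
\|S_{ij}\|_*\le CP_{ij},\qquad \Lip(S_{ij})\le C(\delta/h)P_{ij},\qquad \|\widetilde S_{ij}\|_*\le C\widetilde P_{ij}/h_1 .
\]
\end{lemm}

\textbf{Proof:} One of the intervals $T_i\pm k[a_0+\ell,a_0+9\ell]$ lies in $I$, and it contains three consecutive cells. The pairs of points from the first and third of these show that, for all $u$,
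\[
\Delta_i=\sum_{j<j'}K(x_{ij})K(x_{ij'})(x_{ij}-x_{ij'})^2\ge cm^2 .
\]
Take $m_0=1$ under (a), and $m_0=\sqrt{\tau/c}$ under (b). For $T_j$ in the block, the functions $x_{ij}$, $K(x_{ij})$, $\kappa_{il}/m$ and therefore $m^2/\Delta_i$ are bounded, with Lipschitz constants $O(\delta/k)$. Substitute these in (\ref{weights}). \qed

\medskip
From now on the irregular rows of $S$ and $\widetilde S$ are set to zero, while $\hat e_i$ and $\hat g_i'$ keep their meaning. Regular rows reproduce the level and slope of a linear function of $t_j$. Write $Y_j=G(t_j)+e_j+v_j$, where $v_j=G(T_j)-G(t_j)$ satisfies $\|v_j\|_\infty\le C|Z_j|/\sqrt n$. Taylor's formula gives, uniformly in $i$ and $u$,
\begin{align}
\hat e_i&=e_i+v_i-\sum_jS_{ij}(e_j+v_j)+O(h^2)&&\text{for $h$-regular }i,\label{res}\\
\hat g_i'-g_i'&=\sum_j\widetilde S_{ij}e_j+\omega_i,\qquad\|\omega_i\|_*\le Ch_1&&\text{for $h_1$-regular }i.\label{slope}
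\end{align}
Indeed, $\omega_i=\sum_j\widetilde S_{ij}\{G(T_j)-G(T_i)-g_i'(t_j-T_i)\}$, and within the block the expression in braces has $\|\cdot\|_*$-norm $O(h_1^2+\delta)=O(h_1^2)$. Finally, put
\[
w_i=g_i'Z_i1_{\{i\text{ good}\}},\qquad \hat\zeta_j=w_j-\sum_iS_{ij}w_i .
\]

\begin{lemm}\label{MS}
We have
\begin{gather}
\sum_{h\text{\rm-regular}}\|\hat e_i-e_i\|_\infty^2=O_p(L/h),\qquad
\sum_{h_1\text{\rm-regular}}\|\hat g_i'-g_i'\|_\infty^2=O_p(L/h_1^3),\label{ms}\\
\sum_{j=1}^n\|\hat\zeta_j-\zeta_j\|_*^2=o_p(n).\label{key}
\end{gather}
\end{lemm}

\textbf{Proof:} For (\ref{ms}), apply Lemma \ref{MAX} to the sums $\sum_jS_{ij}e_j$ and $\sum_j\widetilde S_{ij}e_j$, and use Lemma \ref{WT} and (\ref{trace}). The other terms of (\ref{res}) and (\ref{slope}) contribute $O(n\delta^2+nh^4)=O(L^2)$ and $O(nh_1^2)=O(h_1^{-3})$.

For (\ref{key}), Lemma \ref{WT} and the bounded norm of $P$ give $\sum_j\Lip(\hat\zeta_j)^2\le C(\delta/h)^2\sum_i|w_i|^2=o_p(n)$. It therefore suffices to take $u=0$. Then $S$ and its bounds depend only on $\mathbf T=(T_1,\dots,T_n)$. Write $|y|_n^2=n^{-1}\sum|y_i|^2$ and $\phi(t)=G'(t)E(Z|T=t)$, so that $g_i'Z_i=\zeta_i+\phi(T_i)$. Identify $\phi$ with the vector of its values at the $T_i$. Counting the bad indices gives $|w-\zeta-\phi|_n^2=O_p\{L^3/(nh)\}=o_p(1)$. As $S$ has bounded norm, it remains to show that
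\[
|S^T\zeta|_n=o_p(1)\qquad\text{and}\qquad|S^T\phi-\phi|_n=o_p(1).
\]

Given $\mathbf T$, the $\zeta_i$ are independent and centred. Since $E|\zeta_1|^4<\infty$,
\[
E(|S^T\zeta|_n^2\,|\,\mathbf T)\le\frac1n\max_iE(|\zeta_i|^2|T_i)\sum_{i,j}S_{ij}^2=\frac1n\,O_p(\sqrt n)\,O(L/h)=o_p(1).
\]

For the second claim, approximate $\phi$ in $L^2(f)$. By the bounded norm of $S$ and the law of large numbers, we may assume that $\phi$ is continuous and supported in the interior of a fixed compact interval $I_0$, itself interior to $\{f>0\}$. By Kolmogorov's theorem, the empirical distribution function of the $T_i$ has uniform error $O_p(n^{-1/2})=o_p(h)$. Hence all $i$ with $T_i\in I_0$ are $h$-regular with probability tending to one. Since $x^lK(x)$ has bounded variation, integration by parts also gives, uniformly over these $i$ and all $j$,
\[
\frac{\kappa_{il}}{nh}=f(T_i)\int x^lK(x)\,dx+o_p(1),\qquad\text{so}\qquad S_{ij}=\frac{K(x_{ij})}{nhf(T_i)}\{1+o_p(1)\}.
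\]
Now $K$ is symmetric and $\phi/f$ is uniformly continuous. Thus, uniformly over $T_j\in I_0$,
\[
(S^T\phi)_j=\Big\{\frac{\phi(T_j)}{f(T_j)}+o_p(1)\Big\}\frac{\kappa_{j0}}{nh}=\phi(T_j)+o_p(1).
\]
For $T_j\notin I_0$, both $(S^T\phi)_j$ and $\phi(T_j)$ vanish. \qed

\begin{lemm}\label{BAD}
$\sum_{\rm bad}\|\hat e_i\hat g_i'Z_i\|_\infty=o_p(\sqrt n)$.
\end{lemm}

\textbf{Proof:} For a block, let $V$ be the sum of $Y_j^2$ over its points, so that $E(V|\mathbf Z)\le CN$. For an $h_1$-block, let $\rho$ be the smaller of $h_1$ and the least diameter of three of its points $T_j$. Condition on which cell, if any, contains each $T_j$. The points of the block are then independent, with densities at most $C/h_1$ by Lemma \ref{DENS}. So, conditionally,
\[
\Pr(\rho\le x)\le CN^3(x/h_1)^2\quad(x<h_1),\qquad E(1/\rho)\le C(1+N^3)/h_1 .
\]
By (\ref{irr}), for any fixed $C_1$, the probability that some irregular $h_1$-block has $\rho\le C_1\delta$ is $O(L\delta^2/h_1^3)=o(1)$. We may thus assume that any three $t_j$ from such a block have diameter at least $\rho/2$ for all $u$.

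We claim that
\begin{equation}\label{crude}
|\hat e_i|\le CN^2\sqrt V,\qquad |\hat g_i'|\,1_{\{\hat e_i\ne0\}}\le CN^2\sqrt V/\rho .
\end{equation}
The first bound holds with either block of $i$, and the second with its $h_1$-block when that is irregular. Under (b), both are immediate from (\ref{weights}). Under (a), the weighted sums of squares of the residuals and of the fitted values of a local line are at most $CV$, since least squares is a projection. Hence $K(0)\hat e_i^2\le CV$. If $\hat e_i\neq0$, at least three points have positive weight at bandwidth $h$, because a line fits two points exactly. As $h=o(h_1)$, these points have weight at least $K(0)/2$ at bandwidth $h_1$. The line fitted at that bandwidth is therefore $O(\sqrt V)$ at all three, and its slope is $O(\sqrt V/\rho)$. This proves (\ref{crude}).

The sum of $\|\hat e_i\hat g_i'\|_\infty$ over the $h_1$-irregular $i$ is now at most the sum of $CN^5V/\rho$ over the irregular $h_1$-blocks. By (\ref{irr}), the latter has mean $O(L/h_1^2)$. The other bad indices are $h$-irregular and $h_1$-regular. Over these, $\sum\|\hat e_i\|_\infty^2=O_p(L/h)$ by (\ref{crude}) and (\ref{irr}), while $\sum\|\hat g_i'\|_\infty^2=O_p(L/h+L/h_1^3)$ by (\ref{ms}). The Cauchy--Schwarz inequality and $|Z_i|\le L$ bound the sum in the lemma by $O_p(L^2/h_1^2+L^2/h+L^2/\sqrt{hh_1^3})$. Apply (\ref{rates}). \qed

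\medskip
\textbf{Proof of Theorem \ref{AN}:} Let $H=E(\zeta_1\zeta_1^T)$. We first show that, uniformly on $\mathcal U$,
\begin{equation}\label{expansion}
\sum_{i=1}^n\hat e_i\hat g_i'Z_i=\sum_{i=1}^ne_i\zeta_i-\sqrt n\,Hu+o_p(\sqrt n).
\end{equation}
By Lemma \ref{BAD}, we may restrict the left side to good $i$. It then equals
\[
\sum_i\hat e_iw_i+\sum_{\rm good}e_i(\hat g_i'-g_i')Z_i+\sum_{\rm good}(\hat e_i-e_i)(\hat g_i'-g_i')Z_i .
\]
The third sum is $O_p(L^2/\sqrt{hh_1^3})$ by (\ref{ms}) and the Cauchy--Schwarz inequality. In the second, insert (\ref{slope}) and use Lemma \ref{WT} and (\ref{trace}). By Lemma \ref{MAX}, the terms $e_i\omega_iZ_i$ contribute $O_p(Lh_1\sqrt n)$, and the terms $e_ie_j\widetilde S_{ij}Z_i$ with $i\ne j$ contribute $O_p\{(L/h_1)^{3/2}\}$. The diagonal terms are bounded by $C(L/h_1)\sum e_i^2\widetilde P_{ii}=O_p(L^2/h_1^2)$. All these are $o_p(\sqrt n)$ by (\ref{rates}).

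In the first sum, insert (\ref{res}) and transpose $S$:
\[
\sum_i\hat e_iw_i=\sum_j(e_j+v_j)\hat\zeta_j+O(nh^2L)=\sum_j(e_j+v_j)\zeta_j+o_p(\sqrt n).
\]
The last equality follows from (\ref{key}). For the $e_j$ we use Lemma \ref{MAX}, and for the $v_j$ we use the Cauchy--Schwarz inequality with $\sum\|v_j\|_\infty^2=O_p(1)$. Finally, $v_j=-g_j'Z_j^Tu/\sqrt n+O(|Z_j|^2/n)$ and $E(\zeta_jg_j'Z_j^T)=H$. The law of large numbers gives $\sum v_j\zeta_j=-\sqrt nHu+o_p(\sqrt n)$, which proves (\ref{expansion}).

Now let $\alpha$ be the unit vector with $\alpha^{(r)}=\theta^{(r)}+z/\sqrt n$. Then $u=Jz+o(1)$ and $J_{\alpha^{(r)}}=J+o(1)$. Since $\mathcal U$ was arbitrary and $J^THJ=\mathcal A$, we obtain, uniformly for $z$ in bounded sets,
\begin{equation}\label{lin}
\sqrt n\,Q_{nb}(\theta^{(r)}+z/\sqrt n,\lambda)=\chi_n-\mathcal Az+o_p(1),\qquad \chi_n=n^{-1/2}\sum_ie_iJ^T\zeta_i=O_p(1).
\end{equation}
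Thus $z=\mathcal A^{-1}\chi_n$ gives a local root, and every local root satisfies
\begin{equation}\label{root}
\sqrt n\{\hat\beta_b(\lambda)-\beta(\lambda)\}=J\mathcal A^{-1}\chi_n+o_p(1).
\end{equation}
Under (b), $Q_{nb}$ is continuous. Given $\eta>0$, (\ref{lin}) and (C6) provide a fixed sphere $|z|=C_\eta$ on which $z^TQ_{nb}<0$ with probability at least $1-\eta$ for large $n$. By Brouwer's theorem there is then a zero inside the sphere. So the exact root nearest to $\theta$ exists with probability tending to one and is local.

Average (\ref{root}) over $b$ and stack over $\lambda$. The $\Psi_{iB}$ are independent, identically distributed, centred and square integrable, so
\[
\sqrt n\{\hat\beta(\Lambda)-\beta(\Lambda)\}=\mathcal J\mathcal A_{11}^{-1}n^{-1/2}\sum_i\Psi_{iB}+o_p(1)\stackrel{\mathcal L}{\longrightarrow}N(0,\Sigma).
\]
The extrapolant is linear in $\Gamma$, and $D$ is invertible because $\Lambda$ has at least three points. Hence $\hat\Gamma=D^{-1}s\hat\beta(\Lambda)$, and (C7) gives
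\[
\hat\beta_{\rm SIMEX}-\beta=\mathcal G_\Gamma(-1,\Gamma)D^{-1}s\{\hat\beta(\Lambda)-\beta(\Lambda)\}.
\]
The theorem follows. \qed

\medskip
The conclusion extends to any continuously differentiable extrapolant for which $D$ is invertible and $\hat\Gamma$ is consistent, since the normal equations then give the last identity up to $o_p(n^{-1/2})$.

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\small
\item Apanasovich, T. V., Carroll, R. J. and Maity, A. (2009). SIMEX and standard error estimation in semiparametric measurement error models. \emph{Electron. J. Stat.} \textbf{3}, 318--348.
\item Bonami, A. (1970). \'Etude des coefficients de Fourier des fonctions de $L^p(G)$. \emph{Ann. Inst. Fourier} \textbf{20}(2), 335--402.
\item Carroll, R. J., K\"uchenhoff, H., Lombard, F. and Stefanski, L. A. (1996). Asymptotics for the SIMEX estimator in nonlinear measurement error models. \emph{J. Amer. Statist. Assoc.} \textbf{91}, 242--250.
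\item Chang, Z., Xue, L. and Zhu, L. (2010). On an asymptotically more efficient estimation of the single-index model. \emph{J. Multivariate Anal.} \textbf{101}, 1898--1901.
\item Cook, J. R. and Stefanski, L. A. (1994). Simulation-extrapolation estimation in parametric measurement error models. \emph{J. Amer. Statist. Assoc.} \textbf{89}, 1314--1328.
\item Cui, X., H\"ardle, W. K. and Zhu, L. (2011). The EFM approach for single-index models. \emph{Ann. Statist.} \textbf{39}, 1658--1688.
\item Evans, L. C. (2010). \emph{Partial Differential Equations}, 2nd edn. American Mathematical Society.
\item Fan, J. (1993). Local linear regression smoothers and their minimax efficiencies. \emph{Ann. Statist.} \textbf{21}, 196--216.
\item Jain, N. C. and Marcus, M. B. (1975). Central limit theorems for $C(S)$-valued random variables. \emph{J. Funct. Anal.} \textbf{19}, 216--231.
\item Lin, H., Shi, J., Tong, T. and Zhang, R. (2022). Partially linear single-index model in the presence of measurement error. \emph{J. Syst. Sci. Complex.} \textbf{35}, 2361--2380.
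\item Mack, Y. P. and Silverman, B. W. (1982). Weak and strong uniform consistency of kernel regression estimates. \emph{Z. Wahrsch. Verw. Gebiete} \textbf{61}, 405--415.
\item Nadaraya, E. A. (1965). On non-parametric estimates of density functions and regression curves. \emph{Theory Probab. Appl.} \textbf{10}, 186--190.
\item Seifert, B. and Gasser, T. (1996). Finite-sample variance of local polynomials: analysis and solutions. \emph{J. Amer. Statist. Assoc.} \textbf{91}, 267--275.
\item Speckman, P. (1988). Kernel smoothing in partial linear models. \emph{J. Roy. Statist. Soc. B} \textbf{50}, 413--436.
\item Stone, C. J. (1977). Consistent nonparametric regression. \emph{Ann. Statist.} \textbf{5}, 595--620.
\item Wang, J.-L., Xue, L., Zhu, L. and Chong, Y. S. (2010). Estimation for a partial-linear single-index model. \emph{Ann. Statist.} \textbf{38}, 246--274.
\item Yang, Y., Tong, T. and Li, G. (2016). SIMEX estimation for single-index model with covariate measurement error. arXiv:1611.06653. Published in \emph{AStA Adv. Stat. Anal.} (2019).
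\end{list}

\end{document}
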